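\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\Norm}{\mathcal N(0,1)}
\newcommand{\dW}{d_{\mathrm W}}

\begin{document}
\title{A Combinatorial Central Limit Theorem for Restricted Randomization above the Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a permutation of $n$ units drawn with probability proportional to $\prod_i w_{i\pi(i)}$, where the weights are nonnegative and their doubly stochastic scaling has entries at most $1/d$. We prove that if $d\ge\sqrt n(\log n)^{C}$, then the standardized statistic $\sum_i a_{i\pi(i)}$ is within Wasserstein distance $(n/d)(\log n)^C\max|a_{ij}|/\sigma$ of the normal law, where $\sigma^2$ is its variance. No connectivity, expansion, positivity or smoothness of the weights is assumed. In particular, for a uniform perfect matching of any $d$-regular bipartite graph with $d\ge n^{1/2+\delta}$, every such statistic with bounded scores and variance at least of order $n$ is asymptotically normal. This fails for $d=\sqrt n$. When the weight matrix has few distinct rows in each stratum, the same method gives a Lindeberg theorem without logarithms, which contains the central limit theorem for stratified randomization. We apply the results to randomization tests with instrumental variables.
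\begin{description}
\item[Keywords:] Combinatorial central limit theorem, restricted positions, random perfect matching, randomization inference, Stein's method.
\end{description}
\end{abstract}

\section{Introduction}
Many randomization tests admit only some permutations of the data, or give them unequal probabilities. Units may be exchanged only when their covariates are close, an observation may be confined to a truncation window (Efron and Petrosian, 1999), or assignment probabilities may depend on covariates (Rosenbaum, 1984; Berrett et al., 2020). In each case the reference distribution is
\begin{equation}\label{eq:law}
P(\pi)=\frac{1}{\per W}\prod_{i=1}^n w_{i\pi(i)}
\end{equation}
for a nonnegative matrix $W=(w_{ij})$, where $\per$ denotes the permanent.

For constant weights, the combinatorial central limit theorem (CLT) of Hoeffding (1951) and Motoo (1956) gives the normal limit of $\sum_i a_{i\pi(i)}$, and Bolthausen (1984) gives the rate. Tuvaandorj (2024) treats stratified permutations, for which $W$ is block diagonal with constant blocks, under a Lindeberg condition and with no restriction on the number or sizes of the strata. Tian, Yang and Ding (2025) obtain the corresponding Berry--Esseen bound. These results rely on the invariance of the law under transpositions within a stratum. As Tuvaandorj notes, stratification is one case of permutations with restricted positions, for which Diaconis, Graham and Holmes (2001) proved some limit theorems and asked for more. Under a general restriction there is no such invariance.

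This paper proves a CLT in which the pattern of restrictions is arbitrary. The only condition on the design is that each unit has somewhat more than $\sqrt n$ effective positions, as measured by the doubly stochastic scaling of $W$. The graph of admissible pairs may be disconnected, may have bottlenecks of every size, and may look geometric in some places and random in others. A simple example shows that the exponent $1/2$ cannot be lowered.

The closest result that we know for nonconstant weights is due to Duan, Lyu and Powell (2026). They prove a CLT, with an explicit variance, for positive weights whose normalized logarithms converge uniformly to a continuous function. Such weights have $d$ of order $n$ and a spectral gap. Ottolini and Starr (2026) analyze the permanent of block-uniform matrices. H\'ajek's (1964) theory of rejective sampling concerns matrices with two distinct rows.

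Our proof uses Stein's method with two independent copies of $\pi$. Their union consists of alternating cycles, and we perturb it by reversing an arc of a cycle. Because of bottlenecks, the arcs need not be short. Two observations replace shortness: the total effect of the reversals is bounded by a multiple of the variance itself, and so is the information that the arcs reveal. Several ingredients are borrowed. The superposition of matchings goes back at least to Heilmann and Lieb (1972), the exchange of tails of two paths to Karlin and McGregor (1959), and the moving of an unmatched vertex to Broder (1986). Extracting expanders by maximizing a density is an idea of Koml\'os and Szemer\'edi (1994). The pairing of the van der Waerden and Bregman bounds is used, for example, by Barvinok, Samorodnitsky and Yong (2007).

Section \ref{sec:main} states the main theorem and shows that it is sharp. Section \ref{sec:strata} relates it to stratified randomization. Section \ref{sec:IV} treats instrumental variables (IVs). The remaining proofs are in the appendix.

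\section{Main result}\label{sec:main}
Let $W$ be a nonnegative $n\times n$ matrix with $\per W>0$, and let $\pi$ have the law \eqref{eq:law}. This law does not change if we set to zero the entries that belong to no permutation of positive weight, or if we multiply rows and columns by positive constants. These operations turn $W$ into a unique doubly stochastic matrix $Q=(q_{ij})$ (Sinkhorn and Knopp, 1967), which we call its \emph{scaling}. If $W$ is a zero-one matrix with $d$ ones in each row and column, then $Q=W/d$.

For a real array $(a_{ij})$, put
\[
T\equiv\sum_{i=1}^n a_{i\pi(i)},\qquad \sigma^2\equiv\V[T],\qquad M\equiv\max_{i,j}|a_{ij}|,
\]
and assume $\sigma>0$. We write $\dW(T)$ for the Wasserstein distance between the law of $(T-\E T)/\sigma$ and $\Norm$.

\begin{theorem}[Combinatorial CLT for restricted randomization]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that $n\ge3$ and
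\begin{equation}\label{eq:ass}
\max_{i,j}q_{ij}\le 1/d\quad\text{for some}\quad d\ge\sqrt n\,(\log n)^{C_0}.
\end{equation}
Then, for every array $(a_{ij})$,
\[
\dW(T)\le\kappa\,\frac{M}{\sigma},\qquad\text{where}\quad\kappa\equiv\frac nd(\log n)^{C_0}.
\]
In particular, $(T-\E T)/\sigma\cond\Norm$ whenever $M=O(1)$, $\liminf\sigma^2/n>0$ and $d\ge n^{1/2+\delta}$ for some fixed $\delta>0$.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d$ be even, let $n/d\ge2$ be an integer, and let $k\in\{1,\dots,n/d\}$. There are a zero-one matrix $W$ with $d$ ones in each row and column, and a zero-one array $(a_{ij})$, such that $T$ is uniform on $\{0,k\}$.
\end{proposition}
\begin{proof}
Arrange $n/d$ groups of $d$ columns around a circle. Give each group $d-1$ ordinary rows, which admit exactly its columns. Between each group and the next, place a special row that admits the second half of the former and the first half of the latter. Every group must receive exactly one special row. Hence all special rows go forward or all go backward, and the two cases contain equally many permutations. Let $T$ count how many of $k$ designated special rows go forward.
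\end{proof}

\begin{remark}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item For $d\le\sqrt n$, the choice $k=\lfloor\sqrt n\rfloor$ gives bounded scores, variance of order $n$ and a two-point law. The choice $k=n/d$ shows that the factor $n/d$ in $\kappa$ is needed for larger $d$ as well.
\item The obstruction is a constraint that runs through many groups. By Tuvaandorj (2024), $\sqrt n$ separate strata of size $\sqrt n$ cause no difficulty. Letting one unit per stratum move to a neighboring stratum can destroy normality.
\item We have not optimized $C_0$, and the value given by the proof is large. Theorem \ref{thm:main} is stated in terms of the largest score. We obtain a Lindeberg form only in the setting of Section \ref{sec:strata}.
\end{enumerate}
\end{remark}

The exact moments of $T$ involve ratios of permanents. For larger $d$ they can be replaced by analogues of Hoeffding's formulas.

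\begin{corollary}\label{cor:explicit}
Assume \eqref{eq:ass}, and suppose that $\sum_jq_{ij}a_{ij}=\sum_iq_{ij}a_{ij}=0$ for all rows and columns. Let $\sigma_0^2\equiv\sum_{i,j}q_{ij}a_{ij}^2$. As $n\to\infty$,
\begin{enumerate}[label=(\alph*)]
\item if $\kappa^{3/2}M/\sigma_0\to0$, then $\sigma/\sigma_0\to1$ and $(T-\E T)/\sigma_0\cond\Norm$;
\item if $\kappa^{3}M/\sigma_0\to0$, then $T/\sigma_0\cond\Norm$.
\end{enumerate}
\end{corollary}
When $M/\sigma_0=O(n^{-1/2})$, these conditions hold for $d\ge n^{2/3+\delta}$ and $d\ge n^{5/6+\delta}$ respectively. We do not claim that these two exponents are optimal.

\section{Relation to the CLT for stratified randomization}\label{sec:strata}
Most of the proof of Theorem \ref{thm:main} is a search for places at which a cycle can be cut and reconnected. Two proportional rows always provide such a place. For matrices with few nonproportional rows, the logarithms and the condition on $d$ therefore disappear. Let $p_{ij}\equiv P(\pi(i)=j)$.

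\begin{theorem}\label{thm:types}
Suppose that $W$ is block diagonal, with any number of square blocks of any sizes, and that each block has at most $r$ distinct rows up to proportionality. Then, for an absolute constant $C$, we have $\dW(T)\le CrM/\sigma$. Moreover, for every $\epsilon>0$,
\begin{equation}\label{eq:lind}
\dW(T)\le C\epsilon+C\Bigl(\frac r{\sigma^2}\sum_{i,j}p_{ij}a_{ij}^2\,1(r|a_{ij}|>\epsilon\sigma)\Bigr)^{1/2}.
\end{equation}
The same holds with columns in place of rows.
\end{theorem}

For stratified permutations, $r=1$ and $p_{ij}=1/n_s$ within a stratum of size $n_s$. The sum in \eqref{eq:lind} is then the Lindeberg sum of Tuvaandorj (2024), whose Theorem 2.1 follows. For $r>1$, Theorem \ref{thm:types} covers the assignment of units to $r$ arms of fixed sizes with arbitrary unit-specific weights, which may vanish. The matrix in Proposition \ref{prop:sharp} has $r=2n/d$, so the linear dependence on $r$ is optimal.

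\section{Restricted randomization inference with IVs}\label{sec:IV}
In the model of Imbens and Rosenbaum (2005), the adjusted responses $Y_i-\beta_0D_i$ are fixed under $H_0:\beta=\beta_0$. The instrument is $Z_i=h_{\pi(i)}$ for a fixed list $h_1,\dots,h_n$. The test statistic is $T=\sum_i\varphi_i\rho_{\pi(i)}$, where $\varphi_i$ is a score of the $i$th adjusted response and $\rho_j$ is a score of $h_j$.

Stratification requires groups of units that share one instrument distribution, and with continuous covariates there may be no such groups. Suppose instead that, given the covariates and the adjusted responses, the $Z_i$ are independent with known densities $g_i$. Conditionally on the unordered values of the instrument, and with ties broken at random, $\pi$ has the law \eqref{eq:law} with $w_{ij}=g_i(h_j)$. Zero-one weights arise when the experimenter permutes the instrument subject to a caliper or another list of admissible pairs.

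\begin{proposition}\label{prop:IV}
Suppose that under $H_0$ the permutation has the law \eqref{eq:law}, that $\max_{i,j}|\varphi_i\rho_j|\le n^{o(1)}$ and that $\liminf\sigma^2/n>0$. Suppose also that, for some $\delta>0$, either
\begin{enumerate}[label=(\alph*)]
\item the scaling of $W$ has entries at most $n^{-1/2-\delta}$; or
\item $W$ is block diagonal and each block has at most $n^{1/2-\delta}$ distinct columns.
\end{enumerate}
Then $(T-\E T)/\sigma\cond\Norm$ under $H_0$.
\end{proposition}
This follows from Theorems \ref{thm:main} and \ref{thm:types} with $a_{ij}=\varphi_i\rho_j$. The bound on the scores holds for Wilcoxon and normal scores. Condition (a) can be checked by computing the scaling. Condition (b) holds for an instrument with at most $n^{1/2-\delta}$ levels, and it needs no lower bound on the assignment probabilities.

\appendix
\section{Preliminary lemmas}\label{app:prelim}
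In Appendices \ref{app:prelim}--\ref{app:cor} we assume \eqref{eq:ass}. The letters $c,C$ and the $O(\cdot)$ notation refer to positive absolute constants that do not depend on $C_0$. Put
\[
\ell\equiv n/d,\qquad\Lambda\equiv\ell\log n,\qquad t\equiv2\lceil\log^4n\rceil,\qquad\eta\equiv t^{-3}.
\]
Since $d\le n$, taking $C_0$ large ensures that $n$ is large and that $t^{40}\ell\le d$. An event is \emph{negligible} if its probability is at most $e^{-ct}$. A union of polynomially many negligible events is negligible. For a matrix, $\|\cdot\|=s_1\ge s_2\ge\cdots$ are its singular values.

We regard $Q$ as a weighted bipartite graph whose vertices are the rows and the columns. The first lemma finds a substitute for strata.

\begin{lemma}\label{lem:cells}
There are disjoint vertex sets $I_s\cup J_s$, called cells, with rows $I_s$ and columns $J_s$, such that the following holds. Let $H$ equal $Q/2$ on each $I_s\times J_s$ and zero elsewhere. Let $G\equiv Q-H$, and let $\delta_v$ be the sum of the entries of $H$ at the vertex $v$. Then:
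\begin{enumerate}[label=(\alph*)]
\item $c\le\delta_v\le1/2$ for every vertex of a cell, and hence $n_s\equiv|I_s|\ge cd$;
\item the matrix $\tilde H_s\equiv(H_{vj}/\sqrt{\delta_v\delta_j})_{I_s\times J_s}$ has $s_1=1$ and $s_2\le1-c/\log^2n$;
\item $\|G\|\le1-c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e(X)$ be the total $Q$-weight of the edges inside $X$, and let $\zeta=1/\log(2n)$. As long as some nonempty set of unused vertices has $e(X)\ge|X|/40$, take as the next cell a set $X$ of unused vertices that maximizes $e(X)/|X|^{1+\zeta}$. It satisfies $e(X)\ge c|X|$.

If $Y\subset X$ and $y=|Y|/|X|$, maximality gives $e(Y)\le y^{1+\zeta}e(X)$. Taking $Y=X\setminus\{v\}$ shows that every degree in $X$ is at least $e(X)/|X|$, which gives (a). For $y\le1/2$, the weight between $Y$ and $X\setminus Y$ is at least $(y-y^{1+\zeta})e(X)\ge c\zeta|Y|$. All degrees are at most one, so the conductance of the cell is at least $c\zeta$. By Cheeger's inequality, the spectral gap is at least half the squared conductance (Sinclair and Jerrum, 1989). This gives (b).

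At the end, every nonempty set of unused vertices contains a vertex whose degree within the set is below $1/20$. Removing such vertices one at a time writes the adjacency matrix of the unused vertices as $X+X^\top$, where $X$ has row sums at most $1/20$ and column sums at most $1$. Its norm is therefore at most $2/\sqrt{20}<1/2$. Consider a nonnegative unit vector whose squared entries on the cells sum to $\theta$. The quadratic form of the adjacency matrix of $G$ at this vector is at most $1-c\theta$ by (a). It is also at most $1/2+2\sqrt\theta$. This gives (c).
\end{proof}

Given $\pi$, label each edge $(i,\pi(i))$ independently as \emph{inner} with probability $H_{i\pi(i)}/q_{i\pi(i)}$, and as \emph{outer} otherwise. Let $\omega$ be the labelled permutation. Its probability is proportional to the product of $H$ over its inner edges and of $G$ over its outer edges. In the \emph{independent model}, each row chooses a labelled edge independently, with these weights as probabilities.

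\begin{lemma}\label{lem:compare}~
\begin{enumerate}[label=(\alph*)]
\item The law of the set of rows with an inner edge is at most $e^{C\Lambda}$ times the law of a set containing each row $v$ independently with probability $\delta_v$. The same holds for columns.
\item Attach a number in $[0,1]$ to each labelled edge. Let $Y$ be the sum of these numbers over $\omega$, and let $\mu$ be the mean of the corresponding sum in the independent model. Then $\E e^{\theta(Y-\mu)}\le\exp(C\Lambda+\theta^2\mu)$ for $|\theta|\le1$.
\item If $F$ is a matching of $k\le d/2$ edges, the probability that all of them are outer edges of $\omega$ is at most $\exp(C\Lambda+k^2/d)\prod_{e\in F}G_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two classical bounds. First, $\per Q\ge n!/n^n\ge e^{-n}$ (Egorychev, 1981; Falikman, 1981). Second, an $m\times m$ zero-one matrix with $k$ ones in each row has permanent at most $(k!)^{m/k}$ (Bregman, 1973).

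Let $X$ be a nonnegative $m\times m$ matrix, $m\le n$, with row sums $\rho_i$ and entries $X_{ij}\le C\rho_i/d$. After division by $\rho_i$, each row is a mixture of uniform distributions on sets of size $k=\lfloor d/C\rfloor$. Multilinearity, Bregman's bound and $k!\le ek(k/e)^k$ give
\begin{equation}\label{eq:breg}
\per X\le e^{-m+C\Lambda}\prod_i\rho_i.
\end{equation}
Now let $g_i$ be a nonnegative function of the labelled edge at row $i$, bounded by $C$ times its mean $\rho_i$ in the independent model. By \eqref{eq:breg} and the lower bound on $\per Q$, we have $\E\prod_ig_i\le e^{C\Lambda}\prod_i\rho_i$. Indicators of the labels at the rows of the cells give (a), and transposition gives the statement for columns. Exponentials give (b).

For (c), delete the rows and columns of $F$ from $Q$. The remaining row sums are at least $1/2$, and their total is at most $n-2k+k^2/d$. Hence $\prod\rho_i\le\exp\sum(\rho_i-1)\le\exp(-k+k^2/d)$. Apply \eqref{eq:breg} with $m=n-k$ and divide by $\per Q$.
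\end{proof}

Call a nonnegative $m\times m$ matrix $K$, $m\le n$, \emph{mixing} if its entries are $O(1/d)$, its row and column sums are $1+O(\eta)$, and $s_2(K)\le1-c/\log^2n$. This property is preserved by transposition and by permuting rows or columns. With different constants, it is also preserved by deleting at most $\eta d$ rows and equally many columns, because deletion does not increase singular values. We iterate deletion only a bounded number of times.

\begin{lemma}\label{lem:mixing}
Let $K$ be mixing.
\begin{enumerate}[label=(\alph*)]
\item Every entry of $K^t$ is $(1+O(t^{-2}))/m$. For $x\ne y$, the same estimate holds for the total weight of the paths $x=z_0,z_1,\dots,z_t=y$ with distinct vertices.
\item Suppose that $\per K>0$, and let $\phi$ have the law \eqref{eq:law} with weights $K$. Conditionally on at most $\eta d$ of its edges, $P(\phi(x)=y)=(1+O(t^{-2}))K_{xy}$ for every unused row $x$ and unused column $y$.
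\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $t/2\le k\le t$. The row and column sums of $K^k$ are $1+O(t^{-2})$, and so is $s_1(K^k)$. The product $s_1s_2$ is submultiplicative, so $s_2(K^k)\le n^{-10}$. Thus $K^k$ is entrywise within $n^{-10}$ of a matrix of rank one. An entry of such a matrix equals its row sum times its column sum, divided by the sum of all entries. Therefore every entry of $K^k$ is $(1+O(t^{-2}))/m$.

For $1\le k\le t$, the entries of $K^k$ are $O(1/d)$. The walks from $x$ to $y$ with $z_\alpha=z_{\alpha+k}$ have weight at most $\max_zK^k(z,z)\,K^{t-k}(x,y)=O(1/(dm))$, since one of the two exponents is at least $t/2$. There are at most $t^2$ pairs $(\alpha,k)$, which proves the second assertion.

(b) Conditioning deletes rows and columns, so it suffices to treat the unconditional law. Let $Z_y$ be the permanent of $K$ without row $x$ and column $y$. Extend a matching counted by $Z_y$ to a permutation $\psi$ by setting $\psi(x)=y$. The matrix $K_\psi(z,z')\equiv K(\psi^{-1}z',z)$ is mixing.

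Given a path $y=z_0,\dots,z_t=y'$ of distinct columns, move the row $\psi^{-1}z_k$ to the column $z_{k-1}$ for $k=1,\dots,t$. The result is a matching counted by $Z_{y'}$, and the reversed path undoes the move. The weight of the matching times the $K_\psi$-weight of the path is the same before and after. Summing over matchings and paths, and using (a), gives $Z_y=(1+O(t^{-2}))Z_{y'}$. Finally, $P(\phi(x)=y)=K_{xy}Z_y/\sum_{y'}K_{xy'}Z_{y'}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\bar T\equiv T-\E T$. We will show that, whenever $f'$ is $1$-Lipschitz,
\begin{equation}\label{eq:stein}
\bigl|\E[\bar Tf(\bar T)]-\sigma^2\E f'(\bar T)\bigr|\le Ct^{31}\ell\,M(\sigma^2+M^2).
\end{equation}
The solution of Stein's equation for a $1$-Lipschitz test function has a $2$-Lipschitz derivative (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence $\dW(T)$ is at most $2\sigma^{-3}$ times the right side of \eqref{eq:stein}. This proves the theorem if $\sigma\ge M$. If $\sigma<M$, the theorem follows from $\dW(T)\le2$.

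Let $\omega'$ be an independent copy of $\omega$, with permutation $\pi'$ and statistic $T'$. Direct the edges of $\omega$ from rows to columns, and those of $\omega'$ from columns to rows. Their union splits into directed cycles. An \emph{$s$-edge} is an inner edge in cell $s$. An \emph{anchor} is a row that has an inner edge in at least one of the two copies.

Step 1 records typical properties of the union. Step 2 constructs the perturbations, Step 3 shows that they are found quickly, and Step 4 bounds their effect on $T$. Step 5 proves \eqref{eq:stein}.

\paragraph*{Step 1: Typical properties of a cell}
Fix a cell $s$. Let $A,B$ be the sets of rows and columns covered by the $s$-edges of $\omega$, and define $A',B'$ likewise for $\omega'$. Put
\[
R_{vj}\equiv\frac{H_{vj}}{\delta_v\delta_j},\qquad L\equiv t^5\lceil n_s/d\rceil,\qquad k_s\equiv2Lt^{25}.
\]
Then $3k_s\le\eta d$ and $\sum_sk_s\le Ct^{30}\ell$. For $e=(v,j)$ and $e'=(u,j')$ in $I_s\times J_s$, let
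\[
\chi(e,e')\equiv d^2H_{vj'}H_{uj}/\tau,\qquad\tau\equiv\tr\bigl[(H_sH_s^\top)^2\bigr]\ge c,
\]
where $H_s$ is the block of $H$ in the cell. Then $\sum_{e,e'}H_eH_{e'}\chi(e,e')=d^2$. Moreover,
\begin{equation}\label{eq:chi}
\chi\le C,\qquad\sum_{e}R_e\,\chi(e,e')\le Cd,\qquad\sum_{e'\in F}\chi(e,e')\le Cd\quad\text{for every matching }F.
\end{equation}

Let $\mathcal G$ be generated by $\omega'$ and by the labelled edges of $\omega$ other than its $s$-edges. It determines $A$ and $B$. Given $\mathcal G$, the $s$-edges of $\omega$ form a bijection from $A$ to $B$ with the law \eqref{eq:law} and weights $R[A,B]$. We claim that the following $\mathcal G$-measurable properties hold outside a negligible event.
\begin{enumerate}[label=(G\arabic*)]
\item $R[A,B]$ is mixing and $|A|\ge cn_s$.
\item Every directed path or cycle without $s$-edges of $\omega$ contains at most $t$ $s$-edges of $\omega'$. All such cycles together contain at most $L$ of them.
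\item $\Theta\equiv\sum_{e\in A\times B}R_e\sum_{e'}\chi(e,e')$ lies in $[cd^2,Cd^2]$, where $e'$ runs over the $s$-edges of $\omega'$.
\end{enumerate}

For (G1), let $D_A$ be the diagonal matrix with entries $1(v\in A)/\sqrt{\delta_v}$, and define $D_B$ likewise. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric matrices $X_v$ of order at most $n$, with $\|X_v\|\le b$ and $\|\sum\E X_v^2\|\le b$, it gives $P(\|\sum X_v\|\ge\eta)\le2n\exp(-c\eta^2/b)$. Each row of $\tilde H_s$ has squared norm $O(1/d)$, so in the independent model the inequality applies to $\tilde H_s^\top(D_A^2-I)\tilde H_s$ with $b=C/d$. Scalar sums are treated in the same way. Since $\eta^2d\ge t\Lambda$, Lemma \ref{lem:compare}(a) shows that, outside a negligible event,
\[
\|\tilde H_s^\top(D_A^2-I)\tilde H_s\|\le\eta,\qquad|A|\ge cn_s,\qquad\Bigl|\sum_{v\in A}R_{vj}-1\Bigr|\le\eta,\qquad\sum_{v\in A\cap A'}R_{vj}\ge c
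\]
for all $j\in J_s$. The corresponding statements hold for $B$, $A'$ and $B'$. Up to zero rows and columns, $R[A,B]=D_A\tilde H_sD_B$. Two applications of Weyl's inequality give
\[
s_2(D_A\tilde H_sD_B)^2\le s_2(D_A\tilde H_s)^2+C\eta\le s_2(\tilde H_s)^2+C\eta.
\]
This proves (G1), for both copies.

For (G2), exchange the roles of the two copies in the conditioning. Start at a column of $B'$ and expose the successive $s$-edges of $\omega'$ along its cycle. By Lemma \ref{lem:mixing}(b), each new one ends in $A$ with conditional probability at least $c$. In that case it is followed by an $s$-edge of $\omega$. The first assertion therefore fails with probability at most $n(1-c)^t$.

If the first assertion holds and the second fails, then at least $L/t$ cycles each contain between $1$ and $t$ $s$-edges of $\omega'$. An exposed edge closes its cycle with conditional probability $O(1/d)$. So this event has probability at most $\binom{|B'|}{L/t}(Ct/d)^{L/t}\le(Ct^{-3})^{L/t}$.

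For (G3), let $Y_1=\sum_{e'}\sum_eH_e\chi(e,e')$, where $e'$ runs over the $s$-edges of $\omega'$ and $e$ runs over $I_s\times J_s$. Let $Y_2$ be the sum of $\chi(e,e')$ over the $s$-edges $e$ of $\omega$ and $e'$ of $\omega'$. By \eqref{eq:chi}, Lemma \ref{lem:compare}(b) applies to $Y_1/(Cd)$, and to $Y_2/(Cd)$ given $\omega'$. Outside a negligible event, it gives $d^2/2\le Y_1\le2d^2$ and $Y_2\ge Y_1/2$. By Markov's inequality, $\E[Y_2\mid\mathcal G]\ge d^2/8$ outside a negligible event. Finally, $\Theta\le CY_1$, and under (G1), Lemma \ref{lem:mixing}(b) gives $\E[Y_2\mid\mathcal G]\le2\Theta$.

\paragraph*{Step 2: Perturbations of the two copies}
Fix a row $i\in I_s$ and inspect the labels of its two edges. If $i$ is not an anchor, stop.

Otherwise follow its cycle away from $i$ in both directions, in rounds. In each round, draw $\lambda$ uniformly from $\{1,\dots,2L-1\}$. Extend the forward strand through its next $\lambda$ $s$-edges and the backward strand through its next $2L-\lambda$ $s$-edges, counting the $s$-edges of both copies. If fewer than $2L$ unexplored $s$-edges remain on the cycle, we reveal the whole cycle, call the round \emph{incomplete}, and stop.

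A \emph{pair} in a complete round consists of an $s$-edge $e=(v,j)$ of $\omega$ on the forward strand and an $s$-edge $e'=(u,j')$ of $\omega'$ on the backward strand. We require each to come after the first $t^3$ $s$-edges of its strand in that round. The cycle then reads
\[
\cdots\to j'\to u\to\cdots\to i\to\cdots\to v\to j\to\cdots,
\]
and the part from $u$ to $v$ is the \emph{arc} of the pair. The \emph{switch} at this pair produces $(\omega^*,\omega'^*)$ as follows.
\begin{itemize}
\item The labelled edges of the arc stay in their copies.
\item The edges $e,e'$ are replaced by the inner edges $(v,j')$ in $\omega^*$ and $(u,j)$ in $\omega'^*$.
\item Every other labelled edge, on this cycle or any other, moves to the other copy.
\end{itemize}
The results are again labelled permutations. Seen from $i$, the two strands have exchanged their tails. If $e$ and $e'$ have positions $\alpha$ and $\beta$ on their strands in the round, we also replace $\lambda$ by $\alpha+(2L-\lambda-\beta)$. The switched round then consists of the same $s$-edges, apart from the two replaced ones. The switch is an involution, it leaves earlier rounds unchanged, and
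\begin{equation}\label{eq:balance}
P(\omega)P(\omega')\,\chi(e,e')=P(\omega^*)P(\omega'^*)\,\chi\bigl((v,j'),(u,j)\bigr).
\end{equation}

Let $N$ be the sum of $\chi$ over the pairs of a round, with $N=0$ if the round is incomplete. Let $N^*(e,e')$ be the value of $N$ after the switch at $(e,e')$. In each complete round we \emph{select} at most one pair, choosing $(e,e')$ with probability
\[
\frac{\chi(e,e')}{\max\{1,N,N^*(e,e')\}}.
\]
These probabilities depend only on the edges revealed in the round. Selecting a pair does not alter the configuration.

For $k=1,2$, the \emph{$k$th switch at $i$} is the switch at the $k$th selected pair. If fewer than $k$ pairs are ever selected, its arc is the whole cycle and it exchanges the copies on all other cycles. If $i$ is not an anchor, its arc is empty and it exchanges the copies everywhere. Define $\Delta_{ik}$ by writing the statistic of $\omega'^*$ as $T-\Delta_{ik}$. This difference is determined by the arc and the pair, and it vanishes if $i$ is not an anchor.

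Let $\mathcal F_i$ record the exploration up to the end of the first round with a selection, or until the exploration stops. The construction has three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Let $\Gamma$ be the vertex set of the arc of either switch. The triples $(\omega,\omega',\Gamma)$, $(\omega^*,\omega'^*,\Gamma)$ and $(\omega'^*,\omega^*,\Gamma)$ have the same law.
\item The second switch preserves the conditional law of $(\omega,\omega')$ given $\mathcal F_i$.
\item $\Delta_{i1}$ is $\mathcal F_i$-measurable, and $\omega,\omega'$ are independent given $\mathcal F_i$.
\end{enumerate}
Indeed, the switch preserves the outcomes and probabilities of earlier rounds, the probability of $\lambda$, and the denominator of the selection probability. Together with \eqref{eq:balance}, this gives (P2) and the first equality in (P1). When the arc is empty or is the whole cycle, these statements are immediate. The construction is also symmetric under exchanging the copies, which exchanges the strands. This completes (P1). For (P3), the probability of a given record, as a function of $(\omega,\omega')$, is a constant times an indicator depending on $\omega$ times an indicator depending on $\omega'$.

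\paragraph*{Step 3: The arcs contain few anchors of their own cell}
We show that, outside a negligible event, both arcs at $i$ contain at most $k_s$ anchors from $I_s$. They may contain many vertices of other cells.

Let $\mathcal H$ be the record at the start of one of the first $t^{25}$ rounds. Condition on $\mathcal H$ and $\mathcal G$, and assume (G1)--(G3). The only unknown edges are the unexplored $s$-edges of $\omega$. The known edges form cycles and directed paths. Each path runs from a column to a row, and we call it a \emph{segment}. If the explored part lies on one of the known cycles, then (G2) shows that the round is incomplete.

Otherwise, number the segments $0,\dots,m-1$, where segment $0$ contains the explored part. Then $cn_s\le m\le n_s$. Let $e_{xy}$ be the edge from the last row of segment $x$ to the first column of segment $y$. The unknown edges define a permutation $\phi$ of the segments, with the mixing weight matrix $K_{xy}=R_{e_{xy}}$. We claim that
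\begin{equation}\label{eq:moments}
\E[N\mid\mathcal H,\mathcal G]\ge c,\qquad\E[N^2\mid\mathcal H,\mathcal G]\le Ct^{24}.
\end{equation}

For $z\ne0$, let $h(x,y,z)$ be the sum of $\chi(e_{xy},e')$ over the $s$-edges $e'$ of $\omega'$ in segment $z$. Put $h(x,y,0)=0$. By \eqref{eq:chi} and (G2),
\begin{equation}\label{eq:h1}
h\le Ct,\qquad\sum_zh(x,y,z)\le Cd,\qquad\sum_{x,y}K_{xy}h(x,y,z)\le Ctd.
\end{equation}
The sum $\sum K_{xy}h(x,y,z)$ is obtained from $\Theta$ by omitting $O(k_s)$ explored rows and columns, and $O(k_s)$ edges $e'$ that lie on known cycles or in segment $0$. Each omission costs $O(d)$. By \eqref{eq:h1} and $K_{xx}=O(1/d)$, the triples for which $0,x,y,z$ are not distinct contribute $O(tn)$. Both errors are $o(d^2)$. So (G3) gives
\begin{equation}\label{eq:h2}
cd^2\le\sum_{0,x,y,z\text{ distinct}}K_{xy}h(x,y,z)\le\sum_{x,y,z}K_{xy}h(x,y,z)\le Cd^2.
\end{equation}

By (G2), the forward edge from $\phi^\alpha0$ to $\phi^{\alpha+1}0$ has position between $\alpha+1$ and $(\alpha+1)(t+1)$ on its strand. The $s$-edges of $\omega'$ in segment $\phi^{-\beta}0$ have positions between $\beta+1$ and $(\beta+1)(t+1)$ on the backward strand.

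\emph{First moment.} Fix distinct $0,x,y,z$ and integers $\alpha,\beta\in[t^3,L/(4t)]$. Consider the event that $\phi^\alpha0=x$, $\phi x=y$, $\phi^{-\beta}0=z$, and the $\phi$-cycle of $0$ has more than $2L$ points. We bound its probability from below by exposing edges in three stages, using Lemma \ref{lem:mixing}(b) throughout.

First require $\phi x=y$, which has probability at least $K_{xy}/2$. Next expose $\alpha-t$ steps forward from $0$, then $\beta-t$ steps backward from $0$, and then $2L$ steps forward from $y$. Require every step to reach a fresh point, meaning one that has not yet appeared and is not among $0,x,y,z$. At each step at most three available points are not fresh. Hence this stage succeeds with probability $1-O(L/d)$.

Finally, require a path of $t$ steps from the forward end of the path through $0$ to $x$, and a path of $t$ steps from $z$ to its backward end, both through fresh points. Each has conditional probability at least $c/m$. This follows from Lemma \ref{lem:mixing}(a), applied to the principal submatrix on the fresh points and the two endpoints.

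The event thus has probability at least $cK_{xy}/m^2$. Independently, $\lambda\in[L/2,3L/2]$ with probability at least $1/3$. When both occur, the round is complete and the indices $(\alpha,\beta)$ contribute $h(x,y,z)$ to $N$. By \eqref{eq:h2}, the first moment is at least $c(L/t)^2d^2/m^2\ge c$.

\emph{Second moment.} The variable $N$ is at most the sum, over $t\le\alpha,\beta\le2L$, of $h(\phi^\alpha0,\phi^{\alpha+1}0,\phi^{-\beta}0)$ times the indicator that the pair of indices contributes to a complete round. Split this sum into $(t+1)^2$ parts according to the residues of $\alpha$ and $\beta$ modulo $t+1$.

Consider a product of two terms from one part. On the event that both contribute, all the forward and backward edges leading to them are distinct, and we may expose them in order. By Lemma \ref{lem:mixing}, $t$ successive new steps end at a prescribed point with conditional probability at most $C/m$. A further step from $x$ ends at $y$ with conditional probability at most $2K_{xy}$. So, up to a constant factor, the expectation of the product is at most its value when each distinct forward index is summed independently against $K_{xy}/m$, and each distinct backward index against $1/m$.

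The two terms share no index, one index or both. By \eqref{eq:h1} and \eqref{eq:h2}, the second moment of one part is therefore at most
\[
C\bigl\{(Ld/m)^4+t(Ld/m)^3+t(Ld/m)^2\bigr\}\le Ct^{20}.
\]
Minkowski's inequality completes the proof of \eqref{eq:moments}.

\emph{Probability of a selection.} Now condition only on $\mathcal H$. Outside a negligible event, (G1)--(G3) fail with conditional probability at most $n^{-5}$. Suppose that the round is incomplete with conditional probability less than $1/4$. Since $N\le Cn^2$, \eqref{eq:moments} gives $\E[N\mid\mathcal H]\ge c$ and $\E[N^2\mid\mathcal H]\le Ct^{24}$.

A switch in this round preserves $\mathcal H$, so \eqref{eq:balance} gives $\E[\sum\chi N^*\mid\mathcal H]=\E[N^2\mid\mathcal H]$, where the sum is over pairs. By the Cauchy--Schwarz inequality, the conditional probability of a selection is
\[
\E\Bigl[\sum\frac{\chi}{\max\{1,N,N^*\}}\Bigm|\mathcal H\Bigr]\ge\frac{\E[N\mid\mathcal H]^2}{\E[N+2N^2\mid\mathcal H]}\ge ct^{-24}.
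\]
Hence, outside a negligible event, the first $t^{25}$ rounds include two selections or an incomplete round. Every anchor from $I_s$ on either arc is then incident to one of at most $k_s$ revealed $s$-edges. This proves the claim of this step.

\paragraph*{Step 4: The total effect of the switches}
We show that, for $k=1,2$,
\begin{equation}\label{eq:bessel}
\sum_{i\in I_s}\E\Delta_{ik}^2\le48k_s\sigma^2+M^2/n.
\end{equation}
Flag each row of $I_s$ independently with probability $1/k_s$, and cut the cycles at the flagged anchors. Call the resulting paths and uncut cycles \emph{windows}. Let $\mathcal W$ record the flags, the anchors in $I_s$, both labels at each flagged anchor, and the vertex set and the first and last row of each window.

Given $\mathcal W$, the constraints and the weights factor over the windows, so the labelled edges in different windows are independent. Let $T_w$ be the contribution of the edges of $\omega$ in window $w$ to $T$, centered given $\mathcal W$. Then
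\[
\E\sum_wT_w^2=\E\V[T\mid\mathcal W]\le\sigma^2.
\]

Let $\mathcal E_i$ be the event that $i$ is an anchor and that the arc of its $k$th switch contains no flagged anchor. On this event, let $w(i)$ be the window of $i$, and let $|w(i)|$ be the number of unflagged anchors from $I_s$ in it.

The configuration $(\omega'^*,\omega^*)$ is obtained from $(\omega,\omega')$ by reversing the arc and reconnecting its ends. The set of anchors does not change. On $\mathcal E_i$, this operation preserves $\mathcal W$ and alters only the window $w(i)$. Thus $\Delta_{ik}$ is the difference between the values of $T_{w(i)}$ before and after. By (P1),
\[
\sum_{i\in I_s}\E\Bigl[\frac{\Delta_{ik}^2\,1(\mathcal E_i)}{|w(i)|}\Bigr]\le4\sum_{i\in I_s}\E\Bigl[\frac{T_{w(i)}^2\,1(\mathcal E_i)}{|w(i)|}\Bigr]\le4\E\sum_wT_w^2\le4\sigma^2.
\]

Now fix everything but the flags, and suppose that $i$ is an anchor whose arc has at most $k_s$ anchors from $I_s$. Then $P(\mathcal E_i)\ge1/4$ and $\E[|w(i)|\mid\mathcal E_i]\le3k_s$. By Jensen's inequality, $1(\mathcal E_i)/|w(i)|$ has mean at least $1/(12k_s)$. By Step 3, larger arcs occur only on a negligible event, and always $|\Delta_{ik}|\le2nM$. This proves \eqref{eq:bessel}. Summing over the cells gives
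\begin{equation}\label{eq:total}
\sum_i\E[\Delta_{i1}^2+\Delta_{i2}^2]\le Ct^{30}\ell\,(\sigma^2+M^2).
\end{equation}

\paragraph*{Step 5: Normal approximation}
We have $T-T'=\sum_jb_j$, where $b_j\equiv a_{\pi^{-1}(j)j}-a_{\pi'^{-1}(j)j}$. Assign each column to the first anchor among the next $t$ rows on its cycle, and call the column \emph{stray} if there is none. Let $c_i$ be the sum of $b_j$ over the columns assigned to $i$, and let $c_0$ be the sum over the stray columns. For $i\ge1$, we have $|c_i|\le2tM$. The variable $c_i$ is determined by the $2t$ edges on each side of $i$, and it vanishes if $i$ is not an anchor. It is therefore $\mathcal F_i$-measurable and unchanged by the first switch at $i$.

We first bound $c_0$. Each stray column starts a \emph{piece}, meaning a path of $2t$ outer edges or a cycle of at most $2t$ outer edges. By Lemma \ref{lem:cells}(c), the total $G$-weight of all possible pieces is at most
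\[
n\|G\|^{2t}+\sum_{k\le t}\tr\bigl[(GG^\top)^k\bigr]\le1+t\ell.
\]
Let $\nu=\lceil t^2\ell\rceil$. By Lemma \ref{lem:compare}(c) applied to both copies, the probability that there are $\nu$ vertex-disjoint pieces is at most
\[
\exp(C\Lambda+2\nu^2t^2/d)\,(1+t\ell)^\nu/\nu!\le(C/t)^\nu.
\]
The piece of a stray column meets the pieces of at most $2t$ others. Hence, outside a negligible event,
\begin{equation}\label{eq:stray}
|c_0|\le Ct^3\ell M.
\end{equation}

Adding a linear function to $f$ does not change the left side of \eqref{eq:stein}, so assume $\E f'(\bar T)=0$. Then $|f'(x)|\le|x|+\sigma$. Write $\bar T'=T'-\E T$. By independence and then by (P1),
\begin{align}
2\E[\bar Tf(\bar T)]&=\E\bigl[(T-T')(f(\bar T)-f(\bar T'))\bigr]\notag\\
&=\E\bigl[c_0(f(\bar T)-f(\bar T'))\bigr]+\sum_{i\ge1}\E\bigl[c_i(f(\bar T)-f(\bar T-\Delta_{i1}))\bigr].\label{eq:expand}
\end{align}
By \eqref{eq:stray}, the first term is $O(t^3\ell M(\sigma^2+M^2))$. By Taylor's theorem, the $i$th summand differs from $\E[c_i\Delta_{i1}f'(\bar T)]$ by at most $tM\E\Delta_{i1}^2$.

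It remains to show that $\mathcal F_i$ carries little information about $f'(\bar T)$. Put
\[
X\equiv\E[f'(\bar T)\mid\mathcal F_i],\qquad X'\equiv\E[f'(\bar T')\mid\mathcal F_i].
\]
By (P3), $\E[XX']=\E[f'(\bar T)f'(\bar T')]=0$. By (P2), $X'=\E[f'(\bar T-\Delta_{i2})\mid\mathcal F_i]$. Therefore
\[
\E X^2\le\E(X-X')^2\le\E\Delta_{i2}^2.
\]
Since $c_i\Delta_{i1}$ is $\mathcal F_i$-measurable,
\[
\bigl|\E[c_i\Delta_{i1}f'(\bar T)]\bigr|=\bigl|\E[c_i\Delta_{i1}X]\bigr|\le tM\,\E[\Delta_{i1}^2+\Delta_{i2}^2].
\]
Substituting these bounds and \eqref{eq:total} into \eqref{eq:expand} proves \eqref{eq:stein}.\qed

\section{Proof of Corollary \ref{cor:explicit}}\label{app:cor}
Normalize so that $M=1$. For $|\theta|\le1/2$, the matrix $Q_\theta=(q_{ij}(1+\theta a_{ij}))$ is doubly stochastic with entries at most $2/d$. If $C_0$ is large enough, the preceding results apply to it. Let $\psi(\theta)=\log\per Q_\theta$. By \eqref{eq:breg} and the van der Waerden bound, $|\psi(\theta)-\psi(0)|\le C\Lambda$.

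Put $U_k=\sum_i\{a_{i\pi(i)}/(1+\theta a_{i\pi(i)})\}^k$, and take moments under the weights $Q_\theta$. Differentiation gives $\psi'=\E U_1$, $\psi''=\V[U_1]-\E U_2$ and
\[
\psi'''=\E(U_1-\E U_1)^3-3\operatorname{Cov}(U_1,U_2)+2\E U_3.
\]
In the independent model, $U_2$ has mean $\mu_\theta\le2\sigma_0^2$, and $\mu_0=\sigma_0^2$. Lemma \ref{lem:compare}(b) gives $\E(U_2-\mu_\theta)^2\le C\Lambda(\sigma_0^2+\Lambda)\le C\kappa\sigma_0^2$. Also $|U_3|\le2U_2$, and \eqref{eq:stein} with $f(x)=x^2/2$ bounds the third central moment of $U_1$. Together these give
\[
|\psi'''|\le C\kappa\,(|\psi''|+\sigma_0^2).
\]

Let $\theta_0=\sigma_0^{-2/3}$. Under either hypothesis, $\kappa\theta_0\to0$. By Gronwall's inequality, $|\psi'''|\le C\kappa(|\psi''(0)|+\sigma_0^2)$ on $[-\theta_0,\theta_0]$. Taylor's formula at $\pm\theta_0$ yields
\[
\theta_0|\psi'(0)|+\theta_0^2|\psi''(0)|\le C\kappa+C\kappa\theta_0^3|\psi''(0)|.
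\]
The last term can be absorbed on the left. Thus $|\E T|\le C\kappa\sigma_0^{2/3}$ and $|\sigma^2-\sigma_0^2|\le C\kappa\sigma_0^{4/3}$. Both assertions now follow from Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:types}}
Consider first a single block. Let $I_1,\dots,I_r$ be its classes of proportional rows. We use no labels, and every row is an anchor.

Let $i\in I_s$ and $k\in\{1,2\}$. If the cycle of $i$ contains at least $2k+1$ rows of $I_s$, let $v$ be the $k$th of them after $i$ and $u$ the $k$th before $i$. The $k$th switch is the switch at the edges $(v,\pi(v))$ and $(u,\pi'(u))$. It is an involution, and it preserves probabilities because rows $u$ and $v$ are proportional. If the cycle has fewer such rows, the arc is the whole cycle. Let $\mathcal F_i$ record the first arc and its two adjoining edges. Then (P1)--(P3) hold.

Each arc has at most five rows of $I_s$. Step 4 applies with $k_s=5$ and with no exceptional event, and it gives $\sum_i\E\Delta_{ik}^2\le240r\sigma^2$. In Step 5, take $c_i=b_{\pi'(i)}$ and $c_0=0$. We obtain
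\begin{equation}\label{eq:types1}
\bigl|\E[\bar Tf(\bar T)]-\sigma^2\E f'(\bar T)\bigr|\le CrM\sigma^2
\end{equation}
whenever $f'$ is $1$-Lipschitz. The identity \eqref{eq:expand} with $f(x)=x$ reads $2\sigma^2=\sum_i\E[c_i\Delta_{i1}]$. Since $\sum_i\E c_i^2=\sum_j\E b_j^2\le2\sum p_{ij}a_{ij}^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:types2}
\sigma^2\le Cr\sum_{i,j}p_{ij}a_{ij}^2.
\end{equation}

Different blocks are independent. Apply \eqref{eq:types1} to each block conditionally on the others, and sum. This shows that \eqref{eq:types1} holds for any number of blocks, and so does \eqref{eq:types2}. Stein's equation now gives $\dW(T)\le CrM/\sigma$.

For \eqref{eq:lind}, write $T=T_1+T_2$, where $T_1$ uses the scores with $r|a_{ij}|\le\epsilon\sigma$. Let $\xi$ be the square root in \eqref{eq:lind}. By \eqref{eq:types2}, the standard deviation of $T_2$ is at most $C\xi\sigma$. We may assume $C\xi\le1/2$, since $\dW(T)\le2$. Then $T_1$ has standard deviation at least $\sigma/2$, so $\dW(T_1)\le C\epsilon$. The standardized versions of $T$ and $T_1$ differ by $O(\xi)$ in $L^2$, which proves \eqref{eq:lind}. The statement for columns follows by passing to $\pi^{-1}$.\qed

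\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barvinok, A., A. Samorodnitsky and A. Yong (2007). Counting magic squares in quasi-polynomial time. arXiv:math/0703227.
\item Berrett, T. B., Y. Wang, R. F. Barber and R. J. Samworth (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82, 175--197.
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Bregman, L. M. (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14, 945--949.
\item Broder, A. Z. (1986). How hard is it to marry at random? \emph{Proc. 18th ACM STOC}, 50--58.
\item Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.
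\item Diaconis, P., R. Graham and S. P. Holmes (2001). Statistical problems involving permutations with restricted positions. \emph{IMS Lecture Notes Monogr. Ser.} 36, 195--222.
\item Duan, D., H. Lyu and W. Powell (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
\item Efron, B. and V. Petrosian (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.
\item Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42, 299--305.
\item Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Math. Notes} 29, 475--479.
\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1491--1523.
\item Heilmann, O. J. and E. H. Lieb (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 190--232.
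\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.
\item Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. R. Stat. Soc. A} 168, 109--126.
\item Karlin, S. and J. McGregor (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.
\item Koml\'os, J. and E. Szemer\'edi (1994). Topological cliques in graphs. \emph{Combin. Probab. Comput.} 3, 247--256.
\item Motoo, M. (1956). On the Hoeffding's combinatorial central limit theorem. \emph{Ann. Inst. Statist. Math.} 8, 145--154.
\item Ottolini, A. and S. Starr (2026). Pal's permanent conjecture: proof for block uniform matrices. arXiv:2605.25274.
\item Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. \emph{J. Amer. Statist. Assoc.} 79, 565--574.
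\item Sinclair, A. and M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82, 93--133.
\item Sinkhorn, R. and P. Knopp (1967). Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21, 343--348.
\item Tian, P., F. Yang and P. Ding (2025). Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.
\end{list}
\end{document}
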